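# Optimal Dynamic Advertising Auctions with Private Selling Probabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a website that auctions advertising slots over time to advertisers who each have one item to sell. An advertiser privately knows both its value and its selling probability. The website observes clicks but not sales. Types are independent across advertisers, and the website maximizes expected revenue under Bayesian incentive and interim participation constraints.

For any number of slots and any joint distribution of value and selling probability, we show that every mechanism is equivalent to one that charges an entry fee and a nondecreasing price per click. For finitely many types, the optimal allocation solves a scheduling problem whose virtual values depend on the number of unsuccessful clicks.

Three further results concern a single slot and an infinite horizon. For finitely many types, an exactly truthful $\varepsilon$-optimal auction is computable in time polynomial in the input size, the effective horizon and $\log(1/\varepsilon)$. Leaving the slot with an advertiser until it sells, which is optimal for known selling probabilities, can lose an unbounded factor. Finally, we give the optimal auction explicitly when values are independent of selling probabilities and belong to a family that includes the uniform distributions on $[0,b]$ and the exponential distributions.

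## 1. INTRODUCTION

What an advertising slot is worth to a seller depends on the gain from a sale and on the chance that a visitor buys. The website usually knows neither. It also does not see the sale, which takes place on the seller's own page.

Menache, Ozdaglar, Srikant and Acemoglu [14] introduced a dynamic auction in which each advertiser $i$ needs the slot until its one item is sold. They assume that the selling probabilities $q_i$ are common knowledge and that sales are reported honestly. For a single slot and regular distributions, their optimal auction is a $c\mu$ rule. It ranks advertisers by $q_i\nu_i$, where $\nu_i$ is Myerson's virtual value [16], and serves each until it sells. The first open direction they list is to dispense with the website's prior knowledge, including its knowledge of the selling probabilities.

In this paper, we characterize the optimal auction when selling probabilities and sales are both private. The website retains a prior over types. Two difficulties arise. Types are two-dimensional, so we do not know in advance which incentive constraints bind. Moreover, an advertiser that misreports its type can later conceal a sale or invent one, depending on everything it has observed.

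Our main result removes the second difficulty without resolving the first. Every mechanism can be replaced by one with an entry fee and a price per click that never falls (Theorem 1). The proof irons the original payments over the sequence of clicks, weighting each click in proportion to its serial number. With these weights, the intended type pays the same as before, and no other type gains, whether it sells faster or slower. Under nondecreasing prices, the decision to leave is myopic.

The design problem thereby becomes a convex program, whose dual is a stochastic scheduling problem when types are finite (Theorem 2). For one slot and an infinite horizon, this gives an algorithm (Theorem 3). It also matters that the website can take the slot away from an advertiser that has not sold (Theorem 4).

In the independent case of Section 5, the solution is explicit (Theorem 5). Advertisers who value the slot highly keep the index $q_i\nu_i$ and pay a fee plus a price per impression. The others pay only a fee, and are ranked by their value for the slot.

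**Related Work.** Sequential screening [5] and its extensions [21, 13] derive optimal dynamic mechanisms mainly from local constraints on a one-dimensional initial type. That approach often fails [1]. Linear programs for dynamic auctions with a constant number of bidders appear in [20], and a virtual-value characterization for values that are independent over time appears in [15]. In advertising, [18] gives asymptotically truthful and efficient mechanisms with self-reported actions, and [8] combines per-impression and per-click bids.

The closest antecedent of our payment analysis is the literature on contracts for experimentation. There, the timing of transfers screens a single agent with private information about its chance of success [12, 9].

The dual variables in Theorem 2 are flows in the sense of [4], and Theorem 3 uses the reduction from revenue to virtual welfare of [3]. Theorem 1 is what makes these static tools applicable here. The proof of Theorem 5 uses a relaxation in which one coordinate can be misreported in only one direction, as in [6, 19, 17]. It adapts the decomposition into monotone paths of [11] and the use of downward constraints in [23] to competing bidders.

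**Paper structure.** Section 2 defines the model, and Section 3 characterizes optimal mechanisms. Section 4 treats a single slot, and Section 5 solves the independent case. Section 6 concludes. Appendix A contains the proofs, and Appendix B shows that constant prices per click do not suffice.

## 2. AUCTIONS WITH PRIVATE SALES

### 2.1 Model

There are $N$ advertisers, $K$ slots and periods $m=0,\dots,M-1$, where $2\le M\le\infty$. All parties are risk neutral and share a discount factor $\delta\in(0,1]$, with $\delta<1$ if $M=\infty$. In each period, a slot shows at most one advertiser, and an advertiser occupies at most one slot.

**Types.** Advertiser $i$ has a private type $\theta_i=(t_i,q_i)\in\Theta_i$. Here $t_i\ge0$ is its value for a sale, with $\mathbb E t_i<\infty$, and $q_i\in(0,1)$. Types are independent across advertisers and have known distributions. The two coordinates of a type may be correlated arbitrarily. We write
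$$c=tq,\qquad \beta=1-q,$$
and use $c',\beta'$ for a type $\theta'$. We omit the index $i$ when possible.

**Clicks.** An advertisement in slot $k$ is clicked with known probability $w_k>0$, independently of everything else. The website and the advertiser both see the click.

**Sales.** Each click sells an unsold item with probability $q_i$. Number the clicks of an advertiser $s=0,1,\dots$, and let $T_i$ be the click on which its item would sell. Then $\mathbb P(T_i\ge s)=\beta_i^s$, and given $\theta_i$, the variable $T_i$ is independent of all other randomness. The advertiser sees its sale immediately, and nobody else sees it.

The selling probability in slot $k$ is thus $w_kq_i$, as in the separable model of [14]. The *single-slot model* is the case $K=1$, $w_1=1$, in which a click is just an impression.

### 2.2 Feasible Mechanisms

A mechanism is any procedure, committed to in advance, that exchanges messages with the advertisers over time. It assigns slots and makes transfers of either sign on the basis of messages, clicks and its own randomness.

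A *feasible mechanism* is a mechanism together with a Bayes–Nash equilibrium in which every type $\theta$ has integrable discounted payments and expected utility $U(\theta)\ge0$. Let $\mathrm{OPT}$ be the supremum of expected discounted revenue over feasible mechanisms.

The *click profile* of a feasible mechanism is
$$y_s(\theta)=\mathbb E\big[\delta^{m_s}\mid \theta_i=\theta,\ T_i\ge s\big],$$
where $m_s$ is the period of click $s$, and the term is zero if that click never occurs. Note that $y_{s+1}\le\delta y_s$.

### 2.3 Tariff Mechanisms

A *scheduling policy* receives one type report from each advertiser. It then assigns slots, possibly at random, on the basis of reports, clicks and departures. An advertiser may depart at any time and is never shown afterwards.

The click profile of a policy is evaluated when advertiser $i$ reports $\theta$ and stays, while the others report truthfully and depart upon selling. Let $\mathcal Y$ be the set of click profiles of all policies.

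**DEFINITION 2.1.** *A* tariff mechanism *consists of a scheduling policy and, for every advertiser and report $\theta$, an entry fee $a(\theta)$ and prices $p_s(\theta)\in[0,c]$ with $p_0=0$. The price $p_s$ is paid when click $s$ occurs. It is a* rising-price mechanism *if $p_0\le p_1\le\cdots$ for every report. It is* truthful *if reporting the true type and departing exactly upon selling makes it feasible.*

## 3. STRUCTURE OF OPTIMAL MECHANISMS

### 3.1 Payments

We first extract necessary conditions from an arbitrary mechanism. They use only two kinds of deviation: acknowledging a sale one click late, and imitating some type while claiming a sale by a fixed deadline.

**LEMMA 1.** *The click profile of a feasible mechanism lies in $\mathcal Y$. Moreover, there are numbers $a^\circ(\theta)$ and $P_s(\theta)\ge0$, with $P_0=0$, such that*
$$U(\theta')\ \ge\ V_n(\theta',\theta):=\sum_{s=0}^n\beta'^s\big(c'y_s(\theta)-P_s(\theta)\big)-a^\circ(\theta)\tag{1}$$
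*for all $\theta,\theta'\in\Theta_i$ and $0\le n\le\infty$. Equality holds when $\theta'=\theta$ and $n=\infty$.*

For a tariff, define
$$W(\theta',\theta)=\sum_{s\ge0}\beta'^s y_s(\theta)\big(c'-p_s(\theta)\big)_+-a(\theta).\tag{2}$$
This is what type $\theta'$ would earn from report $\theta$ if it were excused from every unprofitable click. Since $p_s\le c$, the truthful utility is $W(\theta,\theta)$.

**LEMMA 2.** *A tariff mechanism is truthful if $W(\theta',\theta')\ge\max\{0,W(\theta',\theta)\}$ for all advertisers and all $\theta,\theta'$. This remains true if, once reports are in, the website discloses everything it observes.*

The sufficient condition of Lemma 2 appears stronger than the necessary condition (1). The next lemma closes the gap.

**LEMMA 3.** *Fix $\theta$, and let $y_s,P_s,a^\circ$ be as in Lemma 1. There are a fee $a$ and prices $0=p_0\le p_1\le\dots\le c$ such that $W(\theta,\theta)=V_\infty(\theta,\theta)$ and*
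$$W(\theta',\theta)\le\sup_nV_n(\theta',\theta)\qquad\text{for every }\theta'\in[0,\infty)\times(0,1).$$
*The prices are obtained by ironing the sequence $P_s/y_s$ with weights $s\beta^sy_s$.*

The natural weights would be $\beta^sy_s$. Ironing with them only postpones payments, which benefits imitators who sell faster. With the extra factor $s$, part of each payment is postponed and part moves into the fee. Relative to $\theta$, type $\theta'$ weights a payment at click $s$ by $(\beta'/\beta)^s$. This is convex in $s$ for every $\beta'$, so spreading payments in this way benefits neither faster nor slower types.

**THEOREM 1.** *For every feasible mechanism, there is a truthful rising-price mechanism with the same click profile, in which every type has the same expected utility and the same expected payment. The fees can then be made nonnegative without lowering revenue.*

The website therefore needs no messages beyond an initial report and a notice of departure. It gains nothing from rebates, exit penalties, or keeping the course of the auction secret.

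### 3.2 Allocation

Suppose now that each $\Theta_i$ is finite, and that each type has $t>0$ and probability $f(\theta)>0$. We call this the *finite case*. Given weights $\alpha(\theta',\theta)\ge0$ on pairs of distinct types of an advertiser, define the *virtual value of click $s$* as
$$\varphi_s(\theta)=c-\frac1{f(\theta)}\min_{0\le p\le c}\ \sum_{\theta'\neq\theta}\alpha(\theta',\theta)\Big[\Big(\frac{\beta'}{\beta}\Big)^s(c'-p)_+-(c-p)\Big].\tag{3}$$

**THEOREM 2.** *In the finite case, a truthful rising-price mechanism attains $\mathrm{OPT}$. There are weights $\alpha$ for which*
$$\mathrm{OPT}=\max_{y\in\mathcal Y}\ \sum_i\sum_{\theta\in\Theta_i}f(\theta)\sum_{s\ge0}\beta^sy_s(\theta)\varphi_s(\theta).\tag{4}$$
*In every optimal rising-price mechanism, the policy attains this maximum, and $p_s(\theta)$ attains the minimum in (3) whenever $y_s(\theta)>0$.*

Problem (4) has no incentive constraints. It asks for the best schedule when click $s$ of type $\theta$ earns $\varphi_s(\theta)$. If selling probabilities are known, then $\beta'=\beta$ and this reward does not depend on $s$, as in [14]. In general, $(\beta'/\beta)^s$ is the likelihood ratio of an imitator after $s$ unsuccessful clicks. Failures thus change an advertiser's priority, even though its type is revealed at the start in equilibrium.

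## 4. THE SINGLE SLOT

In this section and the next, we consider the single-slot model with $M=\infty$. Problem (4) is then a multi-armed bandit problem.

### 4.1 Computing the Auction

A *priority list* is a finite sequence of distinct triples $(i,\theta,s)$, in which each $(i,\theta,s)$ with $s\ge1$ is preceded by $(i,\theta,s-1)$. The website reads the list in order. At $(i,\theta,s)$, it gives one impression to $i$ if $i$ reported $\theta$ and has not departed.

Let $q_{\min}$ be the smallest selling probability, and define the *effective horizon*
$$\Lambda=\frac1{1-\delta(1-q_{\min})}\le\min\Big\{\frac1{q_{\min}},\frac1{1-\delta}\Big\}.$$

**THEOREM 3.** *Consider the finite case with rational data, a single slot and $M=\infty$. A truthful rising-price mechanism with revenue at least $\mathrm{OPT}-\varepsilon$ can be computed in time polynomial in the input size, $\Lambda$ and $\log(1/\varepsilon)$. Its policy is a lottery over priority lists.*

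The input lists each advertiser's types separately, so the running time is polynomial in $N$.

### 4.2 The Value of Preemption

Call a mechanism *nonpreemptive* if, in equilibrium, an advertiser that obtains the slot keeps it until it sells. The optimal single-slot auction of [14] is of this kind.

**THEOREM 4.** *Consider a single slot and $M=\infty$. For every $n$ and $\varepsilon>0$, there is an instance with one advertiser and $n$ types in which $\mathrm{OPT}$ is at least $n-\varepsilon$ times the revenue of every feasible nonpreemptive mechanism. For one advertiser with $n$ possible selling probabilities, the ratio of $\mathrm{OPT}$ to the best nonpreemptive revenue never exceeds $n$.*

## 5. THE INDEPENDENT CASE

We keep the single slot and $M=\infty$, and assume the following for each advertiser.

**(A1)** The value $t_i$ is independent of $q_i$. The distribution of $q_i$ is arbitrary with compact support in $(0,1)$, and $\Theta_i$ is the product of the two supports.

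**(A2)** The value has distribution $F_i$, with positive density $f_i$ on an interval starting at $0$, and a linear virtual value:
$$\nu_i(t)=t-\frac{1-F_i(t)}{f_i(t)}=\kappa_i(t-r_i),\qquad 0<\kappa_i\le2,\quad r_i>0.$$

Here $r_i$ is the monopoly price. The case $\kappa_i=2$ is the uniform distribution, used in the simulations of [14]. The case $\kappa_i=1$ is the exponential distribution, and $\kappa_i<1$ gives Pareto tails. Advertisers need not be symmetric.

### 5.1 The Index

Define
$$\rho=\frac{\delta q}{1-\delta\beta},\qquad v=\frac{t\rho}{r}.$$
The number $\rho$ is the expected discount factor over the time the advertiser needs to sell. Holding the slot from now until the sale is worth $t\rho/\delta$ to the advertiser, so $v$ is this worth in units of $r/\delta$.

Let $\bar\rho(v)=\mathbb E[\rho\mid v]$, and for $v<1$ let
$$\zeta(v)=\frac{1-v}{1-\bar\rho(v)}.$$
Let $\mu$ be the law of $v$, restricted to $[0,1)$ and weighted by $1-\bar\rho(v)$. Let $\bar\zeta$ be the ironed version of $\zeta$, that is, its $L^2(\mu)$ projection onto the nonincreasing functions. Beyond the support of $\mu$, set $\bar\zeta=0$.

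Each advertiser submits a single number $b\ge0$. Its intended bid and its index are
$$b=\begin{cases}v,&v<1,\\[2pt] 1+\dfrac{v-1}{1-\rho},&v\ge1,\end{cases}\qquad\quad
\gamma(b)=\frac{(1-\delta)\kappa r}{\delta}\cdot\begin{cases}1-\bar\zeta(b),&b<1,\\ b,&b\ge1.\end{cases}\tag{5}$$
The website serves the advertisers with positive index in decreasing order of index, each until it departs. Ties are broken by name.

### 5.2 The Payments

Let $Q(b)$ be the expected discount factor at which a bid $b$ first obtains the slot. It is zero if $\gamma(b)\le0$. Otherwise,
$$Q(b)=\prod_{j\ne i}\mathbb E\big[\rho_j^{\,1\{j\text{ ranks ahead of the bid }b\}}\big].$$
An advertiser that bids $b$ pays the following fee and price per impression, with $p(b)=0$ if $Q(b)=0$:
$$a(b)=\frac r\delta\int_0^{\min\{b,1\}}\!\big(Q(b)-Q(z)\big)dz,\qquad
p(b)=\frac{(1-\delta)r}{\delta\,Q(b)}\int_1^{\max\{b,1\}}\!\big(Q(b)-Q(z)\big)dz.\tag{6}$$

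**THEOREM 5.** *Consider a single slot and $M=\infty$, and assume (A1) and (A2). Bidding according to (5) and departing upon selling is an equilibrium of the auction (5)–(6). The auction is feasible, and its revenue is $\mathrm{OPT}$.*

Since $\rho/(1-\rho)=\delta q/(1-\delta)$, an advertiser with $v\ge1$ has index exactly $q\nu(t)$. The price per impression makes it account for the time it will occupy the slot. An advertiser with $v<1$ pays nothing per impression, and its selling probability affects its rank only through $v$.

For example, suppose values are uniform and $q\ge(1-\delta)/\delta$ always, so that $\rho\ge1/2$. Given $\rho$, the density of $v$ on $[0,1)$ is $1/(2\rho)$. Hence $\bar\rho=1/\mathbb E[1/\rho]$ is constant there, and no ironing is needed. Because $1/\rho$ is affine in $1/q$, the rule has a simple description. An advertiser with $v<1$ receives the $q\nu$ index of an advertiser with the same $v$ whose selling probability is the harmonic mean of $q$.

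## 6. CONCLUSION

The connection between advertising auctions and stochastic scheduling survives when selling probabilities and sales are private. Entry fees and rising prices per click suffice for any number of slots. For finitely many types, the allocation maximizes virtual values that change with each failure.

Several questions remain. Our algorithm and our explicit solution are for one slot and an infinite horizon, and the explicit solution needs (A1) and (A2). We have not treated advertisers with several items, who can misreport a whole sequence of sales. We have also kept the assumption that the website knows the distribution of types.

## 7. REFERENCES

[1] M. Battaglini and R. Lamba. Optimal dynamic contracting: The first-order approach and beyond. *Theoretical Economics*, 14(4), 2019.

[2] C. Buyukkoc, P. Varaiya, and J. Walrand. The $c\mu$ rule revisited. *Advances in Applied Probability*, 17(1), 1985.

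[3] Y. Cai, C. Daskalakis, and S. M. Weinberg. Optimal multi-dimensional mechanism design: Reducing revenue to welfare maximization. In *FOCS*, 2012.

[4] Y. Cai, N. R. Devanur, and S. M. Weinberg. A duality based unified approach to Bayesian mechanism design. In *STOC*, 2016.

[5] P. Courty and H. Li. Sequential screening. *Review of Economic Studies*, 67(4), 2000.

[6] A. Fiat, K. Goldner, A. R. Karlin, and E. Koutsoupias. The FedEx problem. In *EC*, 2016.

[7] J. C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 41(2), 1979.

[8] A. Goel and K. Munagala. Hybrid keyword search auctions. In *WWW*, 2009.

[9] R. Gomes, D. Gottlieb, and L. Maestri. Experimentation and project selection: Screening and learning. *Games and Economic Behavior*, 96, 2016.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

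[11] N. Haghpanah and J. Hartline. When is pure bundling optimal? *Review of Economic Studies*, 88(3), 2021.

[12] M. Halac, N. Kartik, and Q. Liu. Optimal contracts for experimentation. *Review of Economic Studies*, 83(3), 2016.

[13] S. M. Kakade, I. Lobel, and H. Nazerzadeh. Optimal dynamic mechanism design and the virtual-pivot mechanism. *Operations Research*, 61(4), 2013.

[14] I. Menache, A. Ozdaglar, R. Srikant, and D. Acemoglu. Dynamic online-advertising auctions as stochastic scheduling. In *NetEcon*, 2009.

[15] V. Mirrokni, R. Paes Leme, P. Tang, and S. Zuo. Optimal dynamic auctions are virtual welfare maximizers. arXiv:1812.02993, 2018.

[16] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

[17] S. Navabi and A. Nayyar. Optimal dynamic mechanism design with stochastic supply and flexible consumers. arXiv:2007.03007, 2020.

[18] H. Nazerzadeh, A. Saberi, and R. Vohra. Dynamic cost-per-action mechanisms and applications to online advertising. In *WWW*, 2008.

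[19] M. Pai and R. Vohra. Optimal dynamic auctions and simple index rules. *Mathematics of Operations Research*, 38(4), 2013.

[20] C. Papadimitriou, G. Pierrakos, C.-A. Psomas, and A. Rubinstein. On the complexity of dynamic mechanism design. arXiv:1407.5373, 2014.

[21] A. Pavan, I. Segal, and J. Toikka. Dynamic mechanism design: A Myersonian approach. *Econometrica*, 82(2), 2014.

[22] T. Robertson, F. T. Wright, and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

[23] F. Yang. Costly multidimensional screening. Working paper, 2021.

## APPENDIX

## A. PROOFS

**Proof of Lemma 1.** A scheduling policy can run the given mechanism internally. It plays the equilibrium strategies of the reported types, and treats a departure as a sale on the latest click. If the mechanism shows a departed advertiser, the policy leaves that slot empty and simulates the click. This reproduces the click profile, so $y\in\mathcal Y$.

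Fix $i$ and $\theta$. Let $\sigma^n$ be the strategy that acts as type $\theta$ does in equilibrium when $T_i=n$, whatever the real sale time. The plays under $\sigma^n$ and $\sigma^{n'}$ agree up to the occurrence of click $\min\{n,n'\}$. Hence, under $\sigma^n$, each click $s\le n$ has expected discount factor $y_s(\theta)$.

Let $\Pi_n$ be the expected discounted payment under $\sigma^n$. It is finite, because $\mathbb P(T_i=n)>0$. Set $a^\circ=\Pi_0$ and $P_s=\Pi_s-\Pi_{s-1}$ for $s\ge1$.

If type $\theta$ sells on click $n$, it can continue with $\sigma^{n+1}$ instead of $\sigma^n$. Its sale is unaffected, so equilibrium requires $\Pi_{n+1}\ge\Pi_n$. Thus $P_s\ge0$.

The expected payment of $\theta$ is $\sum_nq\beta^n\Pi_n=a^\circ+\sum_s\beta^sP_s$. Its expected value from selling is $\sum_sc\beta^sy_s$. Hence $U(\theta)=V_\infty(\theta,\theta)$.

Any type $\theta'$ can play $\sigma^{\min\{T_i,n\}}$, since this needs no foresight. It then pays $a^\circ+\sum_{s\le n}\beta'^sP_s$ in expectation, and obtains value at least $\sum_{s\le n}c'\beta'^sy_s$. This gives (1) for finite $n$, and $n=\infty$ follows by taking the limit. □

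**Proof of Lemma 2.** Suppose type $\theta'$ reports $\theta$ and uses any departure rule. Couple the play with the play in which it never departs. The two agree until the departure, and the second is independent of $T_i$.

A click $s>T_i$ yields $-p_s\le0$. A click $s\le T_i$ yields $c'-p_s$ in conditional expectation, because nothing observed so far is informative about $T_i$ beyond $T_i\ge s$. Click $s$ therefore contributes at most $\beta'^sy_s(\theta)(c'-p_s)_+$, and the total payoff is at most $W(\theta',\theta)$. Truthful play earns $W(\theta',\theta')$. □

**Proof of Lemma 3.** *Step 1: a bound on late payments.* Taking $\theta'=\theta$ in (1) gives
$$\sum_{s>k}\beta^sP_s\le c\sum_{s>k}\beta^sy_s\qquad\text{for all }k\ge0.$$
For nonnegative $e_s$, we have $\sum_{s>n}se_s=n\sum_{s>n}e_s+\sum_{k\ge n}\sum_{s>k}e_s$. Hence
$$\sum_{s>n}s\beta^sP_s\le c\sum_{s>n}s\beta^sy_s<\infty\qquad\text{for all }n\ge0.\tag{7}$$
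In particular, $P_s=0$ whenever $y_s=0$.

*Step 2: ironing.* For $0\le n\le\infty$, set
$$A_n=\sum_{s\le n}s\beta^sy_s,\qquad B_n=\sum_{s\le n}s\beta^sP_s.$$
Interpolate the points $(A_n,B_n)$ linearly, and take the greatest convex minorant on $[0,A_\infty]$. The minorant is affine on each $[A_{s-1},A_s]$. It agrees with the interpolant at both endpoints and wherever its slope changes.

Let $p_s$ be its slope on $[A_{s-1},A_s]$. Put $p_0=0$, and put $p_s=c$ if $s\ge1$ and $y_s=0$. The slopes are nonnegative, because $B_n\ge0=B_0$. They are at most $c$, because by (7) the line of slope $c$ through $(A_\infty,B_\infty)$ lies below all the points. Thus $0=p_0\le p_1\le\dots\le c$.

Define
$$d_s=\beta^s(P_s-p_sy_s),\qquad G_n=\sum_{s=1}^nsd_s,\qquad a=a^\circ+\sum_{s\ge1}d_s.$$
The choice of $a$ gives $W(\theta,\theta)=V_\infty(\theta,\theta)$.

The number $G_n$ is the gap between $B_n$ and the minorant. So $G_n\ge0$, $G_0=G_\infty=0$, and $G_n=0$ whenever $p_{n+1}>p_n$. Also,
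$$G_n=-\sum_{s>n}sd_s\le c\sum_{s>n}s\beta^s=O(n\beta^n).\tag{8}$$

*Step 3: imitators.* Fix $\theta'$. Let $L=\beta'/\beta$ and $n=\sup\{s:p_s\le c'\}$. If $n$ is finite, then $p_{n+1}>p_n$, so $G_n=0$. Since prices are nondecreasing,
$$W(\theta',\theta)=\sum_{s\le n}\beta'^sy_s(c'-p_s)-a.$$
Therefore
$$V_n(\theta',\theta)-W(\theta',\theta)=\sum_{1\le s\le n}(1-L^s)d_s+\sum_{s>n}d_s=\sum_{s\ge1}u_s(G_s-G_{s-1}),$$
where $u_s=(1-L^s)/s$ for $s\le n$ and $u_s=1/s$ for $s>n$.

The function $s\mapsto1-L^s$ is concave and vanishes at $0$, for every $L>0$. Hence $u_s\ge u_{s+1}$ for all $s\neq n$. By (8), $|u_s|G_s=O(\beta^s+\beta'^s)$, which tends to zero. Summation by parts now gives
$$V_n(\theta',\theta)-W(\theta',\theta)=\sum_{s\ge1}G_s(u_s-u_{s+1})\ge0,$$
since the only possibly negative difference is multiplied by $G_n=0$. □

**Proof of Theorem 1.** Use the policy of Lemma 1 and the tariffs of Lemma 3. These depend measurably on $\theta$, since they are obtained from $(y_s,P_s)_s$ by countably many arithmetic operations, infima and suprema. For all $\theta,\theta'$,
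$$W(\theta',\theta')=U(\theta')\ge\sup_nV_n(\theta',\theta)\ge W(\theta',\theta).$$
By Lemma 2, the mechanism is truthful. Click profiles and utilities are unchanged, and hence so are expected payments.

Finally, $U(\theta')\ge W(\theta',\theta)\ge-a(\theta)$ for all $\theta,\theta'$. If $\inf_\theta a(\theta)<0$, we may therefore raise all fees of this advertiser by $-\inf_\theta a(\theta)$ without violating any constraint. □

**Proof of Theorem 2.** *The program.* Write $P_s=p_sy_s$. Consider the convex set $\mathcal C$ of triples $(y,P,a)$ with $y\in\mathcal Y$, $P_0=0$ and $0\le P_s\le cy_s$. On this set,
$$U(\theta)=\sum_s\beta^s\big(cy_s(\theta)-P_s(\theta)\big)-a(\theta)$$
is affine, and
$$W(\theta',\theta)=\sum_s\beta'^s\big(c'y_s(\theta)-P_s(\theta)\big)_+-a(\theta)$$
is convex. Under rising prices, the payoff $W(\theta',\theta)$ is attainable: depart upon selling, or when the next price exceeds $c'$. So by Theorem 1 and Lemma 2, $\mathrm{OPT}$ is the value of
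$$\max_{\mathcal C}\ \sum_i\sum_\theta f(\theta)\Big(a(\theta)+\sum_s\beta^sP_s(\theta)\Big)\quad\text{s.t.}\quad U(\theta)\ge0,\quad U(\theta')\ge W(\theta',\theta)\ \ (\theta'\ne\theta).\tag{9}$$

*Existence.* A policy specifies a distribution over finitely many assignments at each of countably many histories. The set of policies is thus compact in the product topology. Each $y_s(\theta)$ is continuous on it, since $M<\infty$ or $\delta<1$. Fees can be confined to $[0,t_{\max}]$, and all series converge uniformly. Hence (9) has a maximizer, and Theorem 1 makes its prices rise.

*A strictly feasible point.* Let $e(\theta)=(e_0,e_1)=(w_1c,\ \delta w_1^2c\beta)$. These vectors are nonzero, and distinct types of an advertiser have distinct vectors.

Choose one advertiser uniformly, and draw $\xi$ uniformly from $[0,c_{\max}]$. Show the advertiser in slot 1 in period 0 if $\xi\le e_0$. Show it again in period 1 if it was clicked, has not departed, and $\xi\le e_1$. Set all prices to zero, and charge every advertiser $a(\theta)=\|e(\theta)\|^2/(2Nc_{\max})$. Then
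$$U(\theta)=\frac{\|e(\theta)\|^2}{2Nc_{\max}}>0,\qquad U(\theta')-W(\theta',\theta)=\frac{\|e(\theta')-e(\theta)\|^2}{2Nc_{\max}}>0.\tag{10}$$

*Duality.* Slater's condition holds for the finitely many constraints of (9). So there are multipliers $\alpha_0(\theta)\ge0$ and $\alpha(\theta',\theta)\ge0$ such that $\mathrm{OPT}$ is the maximum of the Lagrangian over $\mathcal C$, and every solution of (9) attains it. Fees are unrestricted in $\mathcal C$, so their coefficients vanish:
$$f(\theta)+\sum_{\theta'}\alpha(\theta',\theta)=\alpha_0(\theta)+\sum_{\theta'}\alpha(\theta,\theta').$$
With this identity, the Lagrangian becomes
$$\sum_{i,\theta,s}\beta^sy_s(\theta)\Big(f(\theta)c-\sum_{\theta'}\alpha(\theta',\theta)\big[(\beta'/\beta)^s(c'-p_s)_+-(c-p_s)\big]\Big).$$
Maximizing over each $p_s$ separately gives (3) and (4), together with the claims about optimal mechanisms. The restriction $p_0=0$ is harmless, since for $s=0$ the bracket is nondecreasing in the price. □

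**Proof of Theorem 3.** Let $\mathcal Y_S$ consist of the profiles in $\mathcal Y$ with $y_s=0$ for $s\ge S$, where $S\ge2$.

*Truncation.* Take a solution of (9), and set $y_s=P_s=0$ for $s\ge S$. The new profile lies in $\mathcal Y_S$, because the website can replace the omitted impressions by idle periods and simulate their outcomes.

Since $y_s\le\delta^s$, each utility and each expected payment falls by at most $\eta=c_{\max}\Lambda(1-1/\Lambda)^S$. No $W(\theta',\theta)$ increases.

Let $\eta_0>0$ be the smallest slack in (10). It is a rational number of polynomial size. Mix the truncated solution with the point of (10), giving the latter weight $\eta/\eta_0$. For $\eta\le\eta_0$, the mixture satisfies the constraints of (9). Its revenue is at least
$$\mathrm{OPT}-N\eta-Nt_{\max}\,\eta/\eta_0.$$
This is at least $\mathrm{OPT}-\varepsilon$ for some $S$ polynomial in the input size, $\Lambda$ and $\log(1/\varepsilon)$. It remains to solve (9) over $\mathcal Y_S$.

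*Linear optimization over $\mathcal Y_S$.* A linear objective $\sum g_{i\theta s}y_s(\theta)$ is the expected discounted reward when click $s$ of type $\theta$ of advertiser $i$ earns $g_{i\theta s}/(f(\theta)\beta^s)$. Given the reports, this is a bandit problem. Each advertiser is an arm with states $0,\dots,S-1$ and an absorbing state of reward zero, and there is an idle arm. By [7], it is optimal always to play an arm of largest Gittins index. The index of state $s$ is
$$\max_{s\le n<S}\ \frac{\sum_{k=s}^n\delta^kg_{i\theta k}}{f(\theta)\sum_{k=s}^n(\delta\beta)^k}.$$

Label $(i,\theta,s)$ with the smallest index among states $0,\dots,s$. Discard the triples with nonpositive label, and sort the rest by decreasing label, breaking ties lexicographically. Triples with the same $(i,\theta)$ and the same label are then consecutive. Hence every waiting arm has index equal to its label, and this priority list is an index policy.

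The profile of a priority list is zero on unlisted triples. On a listed triple it is
$$y_s(\theta)=\delta^s\prod_{j\ne i}\mathbb E\big[\delta^{\min\{T_j+1,\ n_j(\theta_j)\}}\big],$$
where $n_j(\theta_j)$ counts the triples $(j,\theta_j,\cdot)$ that precede $(i,\theta,s)$. So $\mathcal Y_S$ is the convex hull of the profiles of priority lists. Its vertices have polynomial size, and linear functions can be maximized over it in polynomial time.

*Solving the program.* With a variable for each positive part, (9) is a linear program. It has polynomially many explicit constraints, together with the constraint $y\in\mathcal Y_S$.

For a rational polytope whose vertices have polynomial size, a polynomial-time optimization oracle yields polynomial-time separation. It also yields a polynomial-time decomposition of any point into outputs of the oracle [10, Chapter 6]. We can therefore solve the program exactly and write its profile as a lottery over priority lists. The finite ironing of Lemma 3 then makes the prices rise. □

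**Proof of Theorem 4.** Let $R$ be a large integer. For $k=1,\dots,n$, type $k$ has
$$q_k=R^{-4k},\qquad t_k=R^{5k},\qquad c_k=R^k,$$
and probability $Z/t_k$, where $Z$ is the normalizing constant.

Offer $n$ contracts. Contract $k$ gives up to $R^{4k+1}$ consecutive impressions for the fee $(1-2/R)t_k$. At $\delta=1$, contract $k$ gives type $k$ utility at least $t_k(2/R-e^{-R})>t_k/R$. A contract $j<k$ gives it at most $c_kR^{4k-3}=t_k/R^3$. A contract $j>k$ costs more than $t_k$.

Fix $\delta<1$ so close to $1$ that these strict preferences persist and $q_k/(1-\delta\beta_k)\ge1-1/R$ for all $k$. Then $\mathrm{OPT}\ge nZ(1-2/R)$.

In a nonpreemptive mechanism, type $k$ has $y_s=\delta^sD_k$ for some $D_k\in[0,1]$. By Theorem 1, we may assume that it is a tariff mechanism. The tariff of type $k-1$ has prices at most $c_k/R$ and a fee at most $t_{k-1}$. By imitating that type, type $k$ obtains at least
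$$(1-1/R)^2t_kD_{k-1}-t_{k-1}\ge t_k(D_{k-1}-3/R).$$
Type $k$ therefore pays at most $t_k(D_k-D_{k-1}+3/R)$, where $D_0=0$. Summing over $k$, the revenue is at most $Z(1+3n/R)$. The ratio of the two bounds tends to $n$ as $R\to\infty$.

For the upper bound, condition on one value of $q$. Any feasible mechanism is then a one-dimensional mechanism for one buyer. By [16], it earns no more than the best posted fee for holding the slot until the sale. One of the $n$ values of $q$ contributes at least a $1/n$ fraction of the revenue. Posting its fee to all types is nonpreemptive and earns at least that contribution. □

**Proof of Theorem 5.** In Steps 1–4, we fix an advertiser, measure money in units of $r/\delta$, and describe types by $(v,\rho)$. We use the identity $1-\rho=(1-\delta)/(1-\delta\beta)$.

*Step 1: equilibrium.* Let $\pi(b)=\min\{b,1\}+(1-\rho)(b-1)_+$. This function is increasing, and the intended bid $b$ satisfies $\pi(b)=v$. The function $Q$ is nondecreasing, because $\gamma$ is.

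An advertiser that bids $b'$ and stays until it sells receives $Q(b')(1-\rho)/(1-\delta)$ discounted impressions. By (6), its payoff is
$$\big(\pi(b)-\pi(b')\big)Q(b')+\int_0^{b'}Q\,d\pi\ \le\ \int_0^bQ\,d\pi.$$
Equality holds at $b'=b$, and the right side is nonnegative.

If the price per impression is at most the advertiser's value per impression, staying until the sale is optimal. Otherwise, no departure rule gives a positive payoff, since the fee is nonnegative. Hence the auction is feasible.

*Step 2: constraints on any feasible mechanism.* Take any feasible mechanism, and define
$$D(v,\rho)=(1-\delta\beta)\sum_s\beta^sy_s\in[0,1].$$
The expected value of this type from selling is $vD$.

The number $D$ is an average of the nonincreasing sequence $y_s/\delta^s$ with geometric weights. It can only increase if $\beta$ is replaced by $\beta'\le\beta$ in the weights. Also, $\sum_s\beta'^sP_s\le\sum_s\beta^sP_s$. So (1) with $n=\infty$ gives
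$$U(v',\rho')\ge U(v,\rho)+(v'-v)D(v,\rho)\qquad\text{whenever }\rho'\ge\rho.\tag{11}$$

A type $\theta$ with $t=0$ has $U(\theta)\le-a^\circ(\theta)$. By (1) with $n=0$, every other type has at least this utility. Hence all types with $t=0$ have the same utility, and it is the smallest utility. By adding a constant to all payments, we may assume that it is zero. Then (11) with $\rho'=\rho$ gives $U(v,\rho)=\int_0^vD(z,\rho)\,dz$.

By (A2), the inverse hazard rate of $v$ given $\rho$ is $h=\kappa\rho-(\kappa-1)v$. Integration by parts gives, for $0\le z\le\infty$,
$$\mathbb E\big[U(\min\{v,z\},\rho)\big]=\mathbb E\big[hD\,1\{v\le z\}\big].\tag{12}$$
In particular, the advertiser's expected payment is $\mathbb E[(v-h)D]=\kappa\,\mathbb E[(v-\rho)D]$. Note that $\bar h(v)=\mathbb E[h\mid v]$ is the inverse hazard rate of the marginal law of $v$.

*Step 3: a lower bound on information rents.* Normalize $r=1$. By (A2),
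$$-\frac{tf'(t)}{f(t)}=\frac{(2-\kappa)t}{\kappa-(\kappa-1)t},$$
which is nondecreasing in $t$. So $x\mapsto f(e^x)$ is log-concave, and the conditional density $f(v/\rho)/\rho$ of $v$ has a monotone likelihood ratio. The law of $\rho$ given $v$ is therefore stochastically increasing in $v$. Using conditional quantiles, write $\rho=R(v,\xi)$, where $\xi$ is uniform and independent of $v$, and $R$ is nondecreasing in $v$.

Fix $\xi$, and set
$$\tilde U(v)=U(v,R(v,\xi)),\qquad \tilde D(v)=D(v,R(v,\xi)),\qquad D^*(v,\xi)=\operatorname*{ess\,sup}_{z\le v}\tilde D(z).$$
Then $D^*$ is nondecreasing in $v$, and $D\le D^*$ almost surely. We claim that
$$\tilde U(v)\ge\int_0^vD^*(z,\xi)\,dz.\tag{13}$$

Take a finite set $J\subset[0,v]$ containing $0$. Consider the points of $J$ at which $\tilde D$ exceeds all its earlier values on $J$. Applying (11) between consecutive such points, and from the last one to $v$, gives
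$$\tilde U(v)\ge\int_0^v\max\{\tilde D(j):j\in J,\ j\le z\}\,dz.$$
Now take a partition of $[0,v]$. For each partition point $z$, put into $J$ a point $j\le z$ with $\tilde D(j)\ge D^*(z,\xi)-\epsilon$. The right side is then at least a lower Riemann sum of $D^*-\epsilon$. Refining the partition and letting $\epsilon\to0$ proves (13).

Since $R$ is nondecreasing, (11) also gives $U(\min\{v,z\},\rho)\ge\tilde U(\min\{v,z\})$. Combining this with (12) and (13), and integrating by parts in $v$ for fixed $\xi$, we obtain
$$\mathbb E\big[hD\,1\{v\le z\}\big]\ge\mathbb E\big[\bar hD^*\,1\{v\le z\}\big]\qquad\text{for all }z.$$
The function $\bar\zeta(v)1\{v<1\}$ is nonnegative and nonincreasing, so it is a mixture of such indicators. Hence
$$\mathbb E\big[\bar\zeta hD\,1\{v<1\}\big]\ge\mathbb E\big[\bar\zeta\bar hD^*\,1\{v<1\}\big].\tag{14}$$

*Step 4: a bound on payments.* We use two standard properties of the projection onto nonincreasing functions [22]:

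1. $\int(\bar\zeta-\zeta)\psi\,d\mu\le0$ for every bounded nondecreasing $\psi$, with equality if $\psi$ is a function of $\bar\zeta$.
2. Every nonincreasing lower bound on $\zeta$ is also a lower bound on $\bar\zeta$.

Let $\ell(v)=\kappa-(\kappa-1)v$, which is positive on $[0,1]$. Then
$$\kappa(1-\rho)=\ell-h,\qquad \kappa(1-\bar\rho)=\ell-\bar h.$$
Since $\bar h\ge0$, we have $\zeta\ge\kappa(1-v)/\ell$. The right side is decreasing, so property 2 shows that
$$g(v):=\bar\zeta(v)\ell(v)-\kappa(1-v)\ge0.$$

Let $I=1-\bar\zeta(v)$ if $v<1$, and $I=(v-\rho)/(1-\rho)$ otherwise. Using $g\ge0$, $D\le D^*$ and (14),
$$\begin{aligned}
\kappa\,\mathbb E[(v-\rho)D]-\kappa\,\mathbb E[I(1-\rho)D]
&=\mathbb E\big[(g-\bar\zeta h)D\,1\{v<1\}\big]\\
&\le\mathbb E\big[(g-\bar\zeta\bar h)D^*\,1\{v<1\}\big]\\
&=\kappa\,\mathbb E_\xi\!\int(\bar\zeta-\zeta)\,D^*(\cdot,\xi)\,d\mu\ \le\ 0.
\end{aligned}\tag{15}$$
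The last inequality is property 1.

In the auction (5)–(6), types with $t=0$ have zero utility. On $\{v<1\}$, its $D$ is a function of $\bar\zeta(v)$ that is nondecreasing in $v$. Both inequalities in (15) are therefore equalities for this auction.

*Step 5: scheduling.* The expected discounted number of impressions that a type receives up to its sale is $(1-\rho)D/(1-\delta)$. In the original units, (15) therefore bounds the revenue of any feasible mechanism by
$$\sum_i\mathbb E\Big[\gamma_i(b_i)\sum_s\beta_i^sy_s(\theta_i)\Big],$$
with equality for our auction.

Given the types, this is the value of a single-server scheduling problem in which job $i$ has a geometric service time and earns $\gamma_i(b_i)$ per period of service. By the $c\mu$ rule ([2]; [14, Theorem 2], letting $M\to\infty$), it is maximized by serving the jobs with positive $\gamma_i$ in decreasing order of $\gamma_i$. That is the policy of our auction. □

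## B. CONSTANT PRICES DO NOT SUFFICE

Consider one advertiser and a single slot, with $M=3$ and $\delta=1$. There are three types, with $\beta\in\{1/4,1/2,3/4\}$ and with $c$ defined by
$$c(1+\beta+\beta^2)=\frac{13}8+\frac{\beta^2}2.$$

| $\beta$ | Expected impressions | Value of the slot | $c$ |
|---|---|---|---|
| $1/4$ | $21/16$ | $53/32$ | $53/42$ |
| $1/2$ | $28/16$ | $56/32$ | $1$ |
| $3/4$ | $37/16$ | $61/32$ | $61/74$ |

The fee $13/8$ with prices $(0,0,1/2)$ serves every type until it sells or time runs out, and leaves every type zero utility. It therefore extracts the entire surplus.

Suppose a menu of fees and constant prices did the same, and let $p$ be the price intended for the middle type. Its contract must cost each other type at least that type's value of the slot. For the fast type this requires
$$\frac{56}{32}-\frac{7p}{16}\ge\frac{53}{32},$$
so $p\le3/14$. For the slow type it requires
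$$\frac{56}{32}+\frac{9p}{16}\ge\frac{61}{32},$$
so $p\ge5/18$. Since $5/18>3/14$, no such menu exists.
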